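\documentclass[aps,prl,onecolumn,notitlepage]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\F}{{}_2F_1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}
\title{How far is the high-temperature convolution of two laws from their free convolution?\\ The Bernoulli crossover is extremal at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For each $c>0$, we determine the largest Kolmogorov distance between the high-temperature convolution $\mu\oplus_c\nu$ and the free convolution $\mu\boxplus\nu$, over all pairs of distributions on the real line with a finite logarithmic moment. The maximum is reached by two symmetric Bernoulli distributions, the example solved in Ref.~\cite{M22}, and is given by the phase of a hypergeometric function. It is smaller than $1/(4c)$ and equivalent to $1/(4c)$ at large $c$. The limit $c\to0$ shows that the classical and free convolutions of any two distributions are within Kolmogorov distance $1/4$, which is also sharp.
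\end{abstract}

\maketitle

\section{Introduction}

The spectrum of a sum of two large symmetric matrices depends on the two spectra and on the relative position of the two eigenbases. This note measures how much the second ingredient can matter, along a family of convolutions that goes from aligned eigenbases to generic ones.

{\bf Classical and free convolution -}
Let $\mu$ and $\nu$ be the two limiting spectral distributions. If the eigenbases differ by a uniform permutation, the sum is described by the classical convolution $\mu\ast\nu$. If they differ by a uniform rotation, it is described by the free convolution $\mu\boxplus\nu$. We write $L_\mu(z):=\int\log(z-x)\,\dd\mu(x)$ for $\im z>0$, with principal logarithms and powers throughout. By the subordination theorem \cite{Biane,BB}, there are holomorphic functions $\omega_1,\omega_2$, with $\im\omega_j\ge\im z$ and $\omega_j\sim z$ at $\ii\infty$, such that
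\begin{equation}\label{eq:sub}
L'_{\mu\boxplus\nu}(z)=L'_\mu(\omega_1)=L'_\nu(\omega_2)=\frac1{\omega_1+\omega_2-z}\,.
\end{equation}
Comparing derivatives and behaviors at $\ii\infty$ gives
\begin{equation}\label{eq:freepot}
L_{\mu\boxplus\nu}(z)=L_\mu(\omega_1)+L_\nu(\omega_2)-\log(\omega_1+\omega_2-z)\,,
\end{equation}
and Eq.~\eqref{eq:sub} says that $(\omega_1,\omega_2)$ is a critical point of the right-hand side. See Ref.~\cite{BCG} for a related variational formula.

{\bf The high-temperature convolution -}
Refs.~\cite{MP,BGCG} introduced an operation $\oplus_c$, which describes the addition of $\beta$-ensembles of size $N$ when $N\beta/2\to c\in(0,\infty)$. Suppose that $\int\log(1+|x|)\,\dd\mu<\infty$, and let $X_\mu$ be the mean of a Dirichlet process with parameter measure $c\mu$. It obeys the Markov-Krein relation $\E(z-X_\mu)^{-c}=\ee^{-cL_\mu(z)}$ \cite{LR}. With $X_\mu$ and $X_\nu$ independent, the convolution is defined by
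\begin{equation}\label{eq:def}
\ee^{-cL_{\mu\oplus_c\nu}(z)}=\E\,(z-X_\mu-X_\nu)^{-c}\,.
\end{equation}
Mergny recently proved that this defines a probability distribution \cite[Thm.~1.4]{M26}. For compactly supported inputs, its moments tend to those of $\mu\ast\nu$ as $c\to0$ and to those of $\mu\boxplus\nu$ as $c\to\infty$ \cite{MP,BGCG}.

The whole crossover was computed in Ref.~\cite{M22} for $\mu=\nu=\mathsf b:=\frac12\delta_{-1/2}+\frac12\delta_{1/2}$:
\begin{equation}\label{eq:example}
\ee^{-cL_{\mathsf b\oplus_c\mathsf b}(z)}=z^{-c}\,\F\left(\tfrac c2,\tfrac c2;c;z^{-2}\right).
\end{equation}
This family joins a centered binomial law to the arcsine law $\mathsf b\boxplus\mathsf b$. The pair was chosen because it is solvable, and one may wonder how representative it is. \emph{At a given $c$, can another pair be farther from its free limit?} We use the Kolmogorov distance
\[
d_K(\rho,\rho'):=\sup_x\left|\rho((-\infty,x])-\rho'((-\infty,x])\right|,
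\]
which is scale invariant, so that no normalization of the inputs is needed.

We know of no earlier bound on $d_K(\mu\oplus_c\nu,\mu\boxplus\nu)$ that is uniform in $\mu$ and $\nu$. The closest comparisons are the following. Hein\"avaara \cite{H} proved that $\int f\,\dd(\mu\ast\nu)\ge\int f\,\dd(\mu\boxplus\nu)$ for compactly supported inputs and $f''''\ge0$. For the finite free convolution of degree $N$, which is formally the case $c=-N$, Fujie \cite{Fujie} proved convergence to the free convolution in Kolmogorov distance when the inputs converge in that distance.

\section{Main result}

{\bf The sharp bound -}
The answer to the question is no. Set $D(c):=d_K(\mathsf b\oplus_c\mathsf b,\mathsf b\boxplus\mathsf b)$. \emph{For every $c>0$ and all probability distributions $\mu,\nu$ on $\mathbb R$ with a finite logarithmic moment,}
\begin{equation}\label{eq:main}
d_K(\mu\oplus_c\nu,\ \mu\boxplus\nu)\ \le\ D(c)\,.
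\end{equation}
No regularity is assumed, so the bound also holds at the edges, cusps and atoms of $\mu\boxplus\nu$. For instance, $\mu\oplus_c\nu$ puts mass at most $D(c)$ above the support of $\mu\boxplus\nu$, and at most $2D(c)$ in any gap of that support.

{\bf Expression for the constant -}
\emph{Let $g_c(w):=\F\left(\frac12,\frac c2;\frac{c+1}2;w\right)$. Then}
\begin{equation}\label{eq:D}
D(c)=\frac1{\pi c}\max_{0<\theta<\pi}\arg g_c(\ee^{\ii\theta})\,,
\qquad D(c)\le\frac14\,,\qquad D(c)<\frac1{4c}\,,\qquad\lim_{c\to\infty}cD(c)=\frac14\,.
\end{equation}
Thus the free limit is approached uniformly at rate $1/c$, and $1/4$ is the best constant. For $c=2$ the expression is elementary:
\[
D(2)=\frac1{2\pi}\max_{t>0}\left[\arctan\sinh\frac t2-\arctan\frac t\pi\right]\approx0.064\,.
\]

{\bf Classical against free convolution -}
The other end of the crossover gives a statement with no temperature in it. \emph{For all probability distributions $\mu,\nu$ on $\mathbb R$,}
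\begin{equation}\label{eq:quarter}
d_K(\mu\ast\nu,\ \mu\boxplus\nu)\le\frac14\,,
\end{equation}
\emph{with equality for $\mu=\nu=\mathsf b$.}

\section{Derivation of the result}

We first compute $D(c)$. The proof of Eq.~\eqref{eq:main} then has three steps.
\begin{enumerate}
\item Express the difference of the two distribution functions through the phase of a functional $H$ of two distributions on the unit disc.
\item Show by a second variation that it is enough to consider distributions with two atoms.
\item Show that, for two atoms, the phase can be extremal only when all the weights are $1/2$.
\end{enumerate}
The second step is in the spirit of Goluzin's variations for classes of functions given by Stieltjes integrals \cite{Gol}. The integrals of the third step are hypergeometric counterparts of the formulas of Nicholson and Watson for Bessel functions \cite[\S13.73]{Watson}. For Bessel functions, a uniform comparison between the exact and semiclassical phases, with the same shift $\pi/4$, is used in Ref.~\cite{FLPS}. Standard facts on special functions are taken from Ref.~\cite{DLMF}.

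{\bf Computing the constant -}
We have $L_{\mathsf b\boxplus\mathsf b}(z)=\log\frac{z+\sqrt{z^2-1}}2$. With $\lambda=1-z^{-2}$, Eq.~\eqref{eq:example} and the quadratic transformation of $\F(a,b;2b;\cdot)$ give
\begin{equation}\label{eq:quad}
\ee^{-c(L_{\mathsf b\oplus_c\mathsf b}-L_{\mathsf b\boxplus\mathsf b})(z)}
=\Big(\frac{1+\sqrt\lambda}2\Big)^{c}\F\left(\tfrac c2,\tfrac c2;c;1-\lambda\right)
=g_c\bigg(\Big(\frac{1-\sqrt\lambda}{1+\sqrt\lambda}\Big)^2\bigg).
\end{equation}
Away from atoms, $\im L_\rho(x+\ii0)=\pi\rho((x,\infty))$. So the two distribution functions differ at $x=\cos\theta$ by $\frac1{\pi c}\arg g_c(\ee^{-4\ii\theta})$.

Euler's integral reads $g_c(w)=\E(1-Bw)^{-1/2}$ with $B\sim\mathrm{Beta}(\frac c2,\frac12)$. Hence $0<\arg g_c(\ee^{\ii\theta})<\pi/4$ for $0<\theta<\pi$. The argument vanishes at $\theta=\pi$. It tends to $0$ as $\theta\to0$, because $g_c$ diverges logarithmically at $1$. This proves the formula for $D(c)$ and the bound $D(c)<1/(4c)$. It also shows that the two distribution functions agree at the three quartiles of the arcsine law, so $D(c)\le1/4$ by monotonicity. Finally, $B\to1$ as $c\to\infty$, so $\arg g_c(\ee^{\ii\theta})\to(\pi-\theta)/4$ and $cD(c)\to1/4$.

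In particular, the sector
\[
\Sigma_c:=\{0\}\cup\{w:\ |\arg w|\le\pi cD(c)\}
\]
is closed and convex.

{\bf Moving to the disc -}
Let $\D$ be the open unit disc, and let $\mu,\nu$ be distributions on $\D_R:=\{|u|\le R\}$ with $R<1$. For $P\in\D$, the Markov-Krein relation takes the form
\[
\E(1-PX_\mu)^{-c}=f_\mu(P):=\exp\Big[-c\int\log(1-uP)\,\dd\mu(u)\Big].
\]
For finite supports this follows from the real case by analytic continuation in the atoms, and the general case follows by approximation. On $\D^2$, define
\[
\mathcal S(P,Q):=\int\log(1-uP)\,\dd\mu(u)+\int\log(1-vQ)\,\dd\nu(v)-\log(1-PQ)\,.
\]
The map $u\mapsto u/(1-uP)$ sends $\D_R$ onto a disc, which is convex. So the relation $\frac{A_\mu}{1-PA_\mu}=\int\frac{u\,\dd\mu(u)}{1-uP}$ defines a holomorphic map $A_\mu:\D\to\D_R$. The critical points of $\mathcal S$ are the solutions of $Q=A_\mu(P)$, $P=A_\nu(Q)$. Since $A_\nu\circ A_\mu$ has relatively compact image in $\D$, it has a unique fixed point, with multiplier of modulus less than $1$. Therefore $\mathcal S$ has a unique critical point $(P_*,Q_*)$. It is nondegenerate, the Hessian determinant being $(A_\mu'A_\nu'-1)/(1-P_*Q_*)^4$. We set $\Lambda:=\mathcal S(P_*,Q_*)$ and
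\begin{equation}\label{eq:H}
H(\mu,\nu):=\ee^{c\Lambda}\,\E(1-X_\mu X_\nu)^{-c}=\ee^{c\Lambda}\,\E f_\mu(X_\nu)\,.
\end{equation}
This functional is symmetric, and weakly continuous in each argument. We will prove that
\begin{equation}\label{eq:disc}
H(\mu,\nu)\in\Sigma_c\quad\text{for all $\mu,\nu$ with compact support in $\D$.}
\end{equation}

Let us first deduce the main result from Eq.~\eqref{eq:disc}. Take $\mu,\nu$ with compact support in $\mathbb R$, and fix $z$ with $\im z>0$. Let $\mu_\epsilon,\nu_\epsilon$ be their images under $x\mapsto1+\ii\epsilon(z/2-x)$. These are supported in $\D$ for small $\epsilon>0$, and
\[
1-X_{\mu_\epsilon}X_{\nu_\epsilon}=-\ii\epsilon\,\big(z-X_\mu-X_\nu+O(\epsilon)\big).
\]
Put $P=1+\ii\epsilon(\omega-z/2)$ and $Q=1+\ii\epsilon(\omega'-z/2)$. For $(\omega,\omega')$ near $(\omega_1,\omega_2)$ these points lie in $\D$, and uniformly there
\[
\mathcal S(P,Q)-\log(-\ii\epsilon)\ \longrightarrow\ L_\mu(\omega)+L_\nu(\omega')-\log(\omega+\omega'-z)\,.
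\]
The Hessian determinant of the limit at $(\omega_1,\omega_2)$ is holomorphic in $z$ and equivalent to $-z^{-4}$ at $\ii\infty$. So it vanishes only on a discrete set. Off that set the critical point persists for small $\epsilon$, and it must be $(P_*,Q_*)$. Eqs.~\eqref{eq:freepot} and \eqref{eq:def} then give
\[
H(\mu_\epsilon,\nu_\epsilon)\ \longrightarrow\ \ee^{-c(L_{\mu\oplus_c\nu}-L_{\mu\boxplus\nu})(z)}\,.
\]
By continuity, the right-hand side lies in $\Sigma_c$ for all $\im z>0$. Its exponent is continuous and vanishes at $\ii\infty$, so $|\im(L_{\mu\oplus_c\nu}-L_{\mu\boxplus\nu})|\le\pi D(c)$. Letting $\im z\to0$ gives Eq.~\eqref{eq:main} for compact supports.

For general inputs, clip $\mu$ and $\nu$ to $[-n,n]$. Both convolutions converge weakly as $n\to\infty$, by Ref.~\cite[Sec.~3.4]{M26} and Ref.~\cite[Prop.~4.13]{BV}. Since $d_K$ is weakly lower semicontinuous, Eq.~\eqref{eq:main} follows. In the same way, letting $c\to0$ for compact supports and then removing the clipping gives Eq.~\eqref{eq:quarter}. Equality holds there for $\mathsf b$, because $\mathsf b\ast\mathsf b$ has an atom of mass $1/4$ at the edge of the arcsine law.

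It remains to prove Eq.~\eqref{eq:disc}.

{\bf Reducing to two atoms -}
Fix $\nu$ on $\D_R$ and a complex number $\kappa\ne0$. We claim that, \emph{among distributions on $\D_R$, the function $J(\mu):=\re[\kappa H(\mu,\nu)]$ has a maximizer supported on at most two points.} Applying this to each argument in turn shows that every value of $H$ lies in the closed convex hull of its values on pairs of two-point distributions.

Let $\mu$ be a maximizer, which exists by compactness. For $\varphi$ holomorphic in $\D$, put
\[
\mathcal E(\varphi):=\re\Big(\kappa\,\ee^{c\Lambda}\,\E\big[f_\mu(X_\nu)\varphi(X_\nu)\big]\Big),
\qquad\ell_u(P):=\log(1-uP_*)-\log(1-uP)\,.
\]
Consider distributions $\mu+t\delta$, where $\delta$ is a real measure of total mass zero, and let $\ell:=\int\ell_u\,\dd\delta(u)$. Up to constants that cancel in $H$, the perturbation replaces $f_\mu$ by $f_\mu\ee^{ct\ell}$ and $\mathcal S$ by $\mathcal S-t\ell(P)$. Since $\ell(P_*)=0$, the new critical value is $\Lambda-\frac12\chi\,\ell'(P_*)^2t^2+O(t^3)$, where $\chi$ is the $PP$ entry of the inverse Hessian of $\mathcal S$. Hence
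\begin{equation}\label{eq:var}
J(\mu+t\delta)=J(\mu)+ct\,\mathcal E(\ell)+\frac{ct^2}2\Big[c\,\mathcal E(\ell^2)-\re\big(\kappa H\chi\,\ell'(P_*)^2\big)\Big]+O(t^3)\,.
\end{equation}
The function $\psi(u):=\mathcal E(\ell_u)$ is harmonic in $\D$. Taking $\delta=\delta_u-\mu$ shows that $\mu$ is carried by the set where $\psi$ reaches its maximum $\psi_{\max}$ over $\D_R$.

Suppose first that $\psi$ is constant. Expanding in $u$ gives $\E[f_\mu(X_\nu)\varphi(X_\nu)]=\varphi(P_*)\,\E f_\mu(X_\nu)$ for all monomials $\varphi$, hence for all $\varphi$ holomorphic in $\D$. The choice $\varphi(P)=(1-PQ_*)^{-c}/f_\mu(P)$ yields $H(\mu,\nu)=1=H(\delta_0,\nu)$. So $\delta_0$ is a maximizer too.

Otherwise, by the maximum principle and analyticity, $\psi=\psi_{\max}$ only at finitely many points, all on the circle $|u|=R$. Assume that $\mu$ charges at least three of them. We use the coordinates
\[
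w=\frac{R(P-P_*)}{1-R^2\overline{P_*}P}\,,\qquad
\ee^{-\ii\theta}=\frac{u/R-R\,\overline{P_*}}{1-uP_*}\quad(|u|=R)\,.
\]
In them, $\ell_u$ equals $-\log(1-\ee^{-\ii\theta}w)$ plus a function that does not depend on $u$. We now regard $\psi$ as a function of $\theta$. For $\varphi(w)$ in the Hardy space $H^1$ with $\varphi(0)=0$, the Schwarz formula reads $\varphi(w)=\frac\ii\pi\int\frac{w}{\ee^{\ii\theta}-w}\im\varphi(\ee^{\ii\theta})\,\dd\theta$. It gives
\[
\mathcal E(\varphi)=-\frac1\pi\int_0^{2\pi}\psi'(\theta)\,\im\varphi(\ee^{\ii\theta})\,\dd\theta\,.
\]
Let $\delta$ be carried by three atoms of $\mu$, so that both signs of $t$ are allowed. These atoms cut the circle into arcs $I_1,I_2,I_3$. On each arc $\im\ell$ is constant. At the endpoints, $\re\ell$ has at worst logarithmic singularities and $\psi=\psi_{\max}$. Integrating by parts on each arc, we get
\begin{equation}\label{eq:square}
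\mathcal E(\ell^2)=\frac2\pi\int_0^{2\pi}(\psi-\psi_{\max})\,\im\ell\ \partial_\theta\re\ell\ \dd\theta\,.
\end{equation}

For $I_j=(\theta_j,\theta_{j+1})$, a transfer of mass between its endpoints produces
\[
\ell_j(w)=\frac1{|I_j|}\Big[\log(1-\ee^{-\ii\theta_{j+1}}w)-\log(1-\ee^{-\ii\theta_j}w)\Big].
\]
On the circle, $\im\ell_j=\frac\pi{|I_j|}\mathbf 1_{I_j}-\frac12$, while $\re\ell_j$ strictly decreases on $I_j$ and strictly increases off $I_j$. Thus $\im\ell\ \partial_\theta\re\ell<0$ for $\ell=\ell_j$. For $\ell=\ell_j-\ell_k$ with $j\ne k$, this product is negative on $I_j\cup I_k$ and zero on the third arc. In all these cases $\mathcal E(\ell^2)>0$ by Eq.~\eqref{eq:square}.

Put $m_j:=\frac{\dd\ell_j}{\dd w}(0)$. By Eq.~\eqref{eq:var} and maximality, there is a single complex number $\chi_1$ such that $\re(\chi_1m^2)>0$ for all $m=m_j$ and all $m=m_j-m_k$. So these vectors lie in $C\cup(-C)$, where $C$ is an open sector of angle $\pi/2$. Two of the $m_j$ lie in the same sector, and we can label them so that $m_j$ and $m_k-m_j$ also lie in the same sector. The scalar product of $m_j$ and $m_k-m_j$ is then positive.

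On the other hand, let $\alpha_j:=|I_j|/2$. Then $|m_j|=\sin\alpha_j/\alpha_j$, and the angle between $m_j$ and $m_k$ is $\alpha_j+\alpha_k<\pi$. The scalar product is therefore
\[
|m_j|\,\big(|m_k|\cos(\alpha_j+\alpha_k)-|m_j|\big).
\]
This is negative, because $|m_k|<1$ and $\cos(\alpha_j+\alpha_k)<\cos\alpha_j<|m_j|$. The contradiction proves the claim.

{\bf The phase for two atoms -}
From now on $\bar p:=1-p$, and similarly for other numbers in $(0,1)$. Let $\mu=p\delta_{u_1}+\bar p\delta_{u_2}$ and $\nu=q\delta_{v_1}+\bar q\delta_{v_2}$, where $p,q\in(0,1)$ and the points may coincide. Define
\[
\lambda:=\frac{(1-u_1v_1)(1-u_2v_2)}{(1-u_1v_2)(1-u_2v_1)}\,,\qquad
S(\zeta):=p\log(1+\lambda\zeta)+\bar p\log(1+\zeta)-q\log\zeta\,.
\]
The map $u\mapsto(1-uv_1)/(1-uv_2)$ sends $\D$ onto a convex set that omits $0$. Hence $\lambda\in\Omega:=\mathbb C\setminus(-\infty,0]$. We also put
\[
T(\zeta):=\lambda\partial_\lambda S=\frac{p\lambda\zeta}{1+\lambda\zeta}\,,\qquad
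\sigma(\zeta):=\zeta S'(\zeta)=T(\zeta)+\frac{\bar p\,\zeta}{1+\zeta}-q\,.
\]
For $\lambda>0$, $\sigma$ has a unique positive zero $\zeta_*$. It solves a quadratic equation with discriminant $((p-q)\lambda+1-p-q)^2+4q\bar q\lambda$, which vanishes only on $(-\infty,0]$. So $\zeta_*$ and $S(\zeta_*)$ continue holomorphically to $\Omega$, and continuously to each side of the negative axis. We claim that
\begin{equation}\label{eq:two}
H(\mu,\nu)=q^{cq}\bar q^{\,c\bar q}\,\ee^{cS(\zeta_*)}F(\lambda)\,,\qquad
F(\lambda):=\F(cp,cq;c;1-\lambda)=\frac1{\mathrm B(cq,c\bar q)}\int_0^\infty\ee^{-cS(\zeta)}\frac{\dd\zeta}\zeta\,.
\end{equation}

By analyticity it is enough to check this for real $u_i,v_j$. We have $X_\nu=bv_1+\bar bv_2$ with $b\sim\mathrm{Beta}(cq,c\bar q)$, so
\[
\E f_\mu(X_\nu)=\frac{q^{cq}\bar q^{\,c\bar q}}{\mathrm B(cq,c\bar q)}\int_0^1\ee^{-c\tilde S(b)}\frac{\dd b}{b\bar b}\,,\qquad
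\tilde S(b):=\int\log\big(1-u(bv_1+\bar bv_2)\big)\dd\mu(u)+q\log\frac qb+\bar q\log\frac{\bar q}{\bar b}\,.
\]
Let $b_*:=q(1-P_*Q_*)/(1-v_1Q_*)$. The equations for $(P_*,Q_*)$ give $\bar b_*=\bar q(1-P_*Q_*)/(1-v_2Q_*)$ and $b_*v_1+\bar b_*v_2=P_*$. It follows that $\tilde S'(b_*)=0$ and $\tilde S(b_*)=\Lambda$. The substitution $\zeta=\frac{(1-u_2v_1)b}{(1-u_2v_2)\bar b}$ turns $\tilde S$ into $S$ plus a constant, which proves Eq.~\eqref{eq:two}.

We now describe the two factors of Eq.~\eqref{eq:two}. By Ref.~\cite[Prop.~3.4]{M26}, a product of independent Dirichlet means of two distributions on $[0,1]$ has the law of the Dirichlet mean of a distribution $\rho$ on $[0,1]$. For Bernoulli distributions on $\{0,1\}$ with means $p$ and $q$, this says
\begin{equation}\label{eq:pos}
\F(cp,cq;c;x)=\exp\Big[-c\int_0^1\log(1-xt)\,\dd\rho(t)\Big].
\end{equation}
So $F$ has no zero, even on the two sides of the negative axis, and $\arg F$ is bounded. Put $T_0:=\max(p+q-1,0)$ and $T_\infty:=\min(p,q)$. The connection formulas for $\F$ give $F\sim C_0\lambda^{-cT_0}$ at $0$ and $F\sim C_\infty\lambda^{-cT_\infty}$ at $\infty$, with positive constants. There is an extra factor $\log(1/\lambda)$ at $0$ if $p+q=1$, and an extra factor $\log\lambda$ at $\infty$ if $p=q$.

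For the other factor, $T_*:=T(\zeta_*)=\lambda\frac{\dd}{\dd\lambda}S(\zeta_*)$ satisfies
\begin{equation}\label{eq:Tstar}
\lambda\zeta_*=\frac{T_*}{p-T_*}\,,\qquad\zeta_*=\frac{q-T_*}{1-p-q+T_*}\,.
\end{equation}
Thus $\lambda$ is a real rational function of $T_*$, and $T_*$ increases from $T_0$ to $T_\infty$ along $\lambda>0$. For $\im\lambda<0$ we deduce that $\im T_*<0$, $\im\zeta_*>0$ and $\im(\lambda\zeta_*)<0$, so the logarithms in $S(\zeta_*)$ remain principal. Being algebraic, $T_*$ tends to $T_0$ and $T_\infty$ as $\lambda\to0$ and $\lambda\to\infty$ in $\Omega$.

Consequently, $\arg H=\arg F+c\,\im S(\zeta_*)$ is a bounded harmonic function of $\lambda$ in the lower half-plane, and it vanishes on $\lambda>0$. By the maximum principle and complex conjugation, it suffices to bound its boundary value
\[
\Theta(p,q,r):=\arg H\quad\text{at}\quad\lambda=-1/r-\ii0\,,\qquad r>0\,.
\]
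For $p=q=\frac12$ we have $\zeta_*=\lambda^{-1/2}$, and Eq.~\eqref{eq:two} reduces to Eq.~\eqref{eq:quad}. So $\max_r|\Theta(\frac12,\frac12,r)|=\pi cD(c)$. \emph{It remains to prove that $|\Theta|$ reaches its supremum at a point where $p=q=\frac12$.}

{\bf Equations at an extremum -}
As $\lambda$ turns to $-1/r-\ii0$, we turn the contour in Eq.~\eqref{eq:two} to $\ii\mathbb R_+$. Let $\langle\cdot\rangle$ be the average along this ray with the complex weight $\ee^{-cS}\dd\zeta/\zeta$, normalized by $\langle1\rangle=1$. For real $a$, define
\[
\vartheta(a):=\im\langle\log(\zeta-a)\rangle\,,\qquad\gamma:=-\im\langle T\rangle\,,\qquad\gamma_*:=-\im T_*\ge0\,.
\]
By dominated convergence, $\vartheta$ is continuous, with $\vartheta(-\infty)=0$ and $\vartheta(+\infty)=\pi$. It is smooth for $a\ne0$.

Integration by parts gives $\langle\zeta\varphi'\rangle=c\langle\sigma\varphi\rangle$ for $\varphi=1$ and for $\varphi=a/(\zeta-a)$. The first case says $\langle\sigma\rangle=0$. In the second we use $\zeta\partial_\zeta\varphi=-a\partial_a\varphi$ and
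\begin{equation}\label{eq:divdiff}
\frac{\sigma(\zeta)-\sigma(a)}{\zeta-a}=\frac{T(\zeta)-p}{r-a}+\frac{T(\zeta)-p+\bar q-\sigma(\zeta)}{1+a}\,.
\end{equation}
Taking imaginary parts, we find that $n(a):=a\vartheta'(a)$ satisfies
\[
an'+c\,\sigma(a)\,n=-c\,\gamma\,a\,\eta(a)\,,\qquad\eta(a):=\frac1{r-a}+\frac1{1+a}\,.
\]
The integrating factor $\ee^{c\re S(a)}$ vanishes at $a=r$ and at $a=-1$. Taking $a_0=r$ for $a>0$ and $a_0=-1$ for $a<0$, we obtain
\begin{equation}\label{eq:theta}
\vartheta'(a)=\frac{c\gamma}{|a|}\,\Big|\int_{a_0}^a\ee^{c\re(S(a')-S(a))}\eta(a')\,\dd a'\Big|\,.
\end{equation}
Since the total increment of $\vartheta$ is $\pi$, we have $\gamma>0$.

The functions $\arg F$ and $-c\,\im S(\zeta_*)$ have derivatives $c\gamma$ and $c\gamma_*$ with respect to $\log(1/r)$, so both are monotone. Both are continuous in $(p,q,r)$, and both go from $\pi cT_0$ to $\pi cT_\infty$. For the second one, this is seen by integrating $T_*\,\dd\lambda/\lambda$ along half-circles. Their difference therefore satisfies
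\[
|\Theta|\le\pi c\,(T_\infty-T_0)=\pi c\min(p,\bar p,q,\bar q)\,.
\]
By Dini's theorem, $\Theta\to0$ as $r\to0$ or $r\to\infty$, locally uniformly in $(p,q)$. So $|\Theta|$ has a maximum in $(0,1)^2\times(0,\infty)$. We now work at such a point.

The equation $\partial_r\Theta=0$ reads $\gamma_*=\gamma>0$. By Eq.~\eqref{eq:Tstar}, $\im\zeta_*>0$. Hence $\sigma$ has no real zero and $\Theta$ is smooth near our point. Put $\vartheta_*(a):=\arg(\zeta_*-a)$. Eq.~\eqref{eq:divdiff} at $\zeta=\zeta_*$ gives
\begin{equation}\label{eq:thetastar}
\vartheta_*'(a)=\gamma_*\,|\eta(a)/\sigma(a)|\,.
\end{equation}
The difference $\vartheta-\vartheta_*$ vanishes at $\pm\infty$. By Eq.~\eqref{eq:two}, the equations $\partial_q\Theta=\partial_p\Theta=0$ read
\begin{equation}\label{eq:crit0}
(\vartheta-\vartheta_*)(0)=0\,,\qquad(\vartheta-\vartheta_*)(r)=(\vartheta-\vartheta_*)(-1)\,.
\end{equation}

To compute the increments over $(0,r)$, we use the involution $\iota(y):=(1-y)/(1+ry)$ of $(0,1)$. Put $a=ry$ and $a'=r\iota(x)$. Then $\eta(a')|\dd a'|=\dd x/x$, and $\ee^{\re(S(a')-S(a))}$ becomes
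\[
\Phi(x,y):=\Big(\frac x{\iota(y)}\Big)^p\Big(\frac y{\iota(x)}\Big)^q\frac{1+r}{(1+rx)(1+ry)}\,.
\]
Its logarithmic derivatives $x\partial_x\log\Phi$ and $y\partial_y\log\Phi$ are
\[
\sigma_1(x)=p+\frac{qx}{1-x}-\frac{\bar q\,rx}{1+rx}\,,\qquad
\sigma_2(y)=q+\frac{py}{1-y}-\frac{\bar p\,ry}{1+ry}\,.
\]
They are positive, because $\sigma$ has no real zero. By Eqs.~\eqref{eq:theta} and \eqref{eq:thetastar}, the increments of $\vartheta$ and $\vartheta_*$ over $(0,r)$ are $\gamma M$ and $\gamma_*M_*$, where
\begin{equation}\label{eq:M}
M(p,q,r):=c\int_0^1\frac{\dd y}y\int_0^{\iota(y)}\Phi^c\,\frac{\dd x}x\,,\qquad
M_*(p,q,r):=\int_0^1\frac{\dd x}{x\,\sigma_2(\iota(x))}=\int_0^1\frac{\dd y}{y\,\sigma_1(\iota(y))}\,.
\end{equation}
The last equality holds because $\Phi=1$ along the curve $x=\iota(y)$. Both quantities are finite and symmetric in $p$ and $q$.

The substitution $a\mapsto-a/r$ changes $(p,r)$ into $(\bar p,1/r)$, and $a\mapsto1/a$ changes $(q,r)$ into $(\bar q,1/r)$. So the same formulas hold on $(r,\infty)$, $(-\infty,-1)$ and $(-1,0)$, with respective parameters $(p,\bar q,1/r)$, $(\bar p,\bar q,r)$ and $(\bar p,q,1/r)$. With $\Delta:=M-M_*$, Eq.~\eqref{eq:crit0} becomes
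\begin{equation}\label{eq:crit}
\Delta(p,q,r)=\Delta(\bar p,\bar q,r)=-\Delta(p,\bar q,1/r)=-\Delta(\bar p,q,1/r)\,.
\end{equation}
We show that this system forces $p=q=\frac12$. Replacing $(p,r)$ by $(\bar p,1/r)$ if necessary, we may assume that the common value is $\le0$.

{\bf The two weights are equal -}
Write $c\Phi^c/x=\partial_x(\Phi^c)/\sigma_1$ in Eq.~\eqref{eq:M} and integrate by parts. The boundary term is $M_*$, so
\begin{equation}\label{eq:Delta}
\Delta(p,q,r)=\int_0^1I(x)\,\dd\Big(\!-\frac1{\sigma_1(x)}\Big),\qquad
I(x):=\int_0^{\iota(x)}\Phi^c\,\frac{\dd y}y=\int_0^\infty\exp\Big[-c\int_0^s\sigma_2\big(\iota(x)\ee^{-s'}\big)\dd s'\Big]\dd s\,.
\end{equation}
The function $\sigma_1$ is increasing if $r\le q/\bar q$, and $\sigma_2$ is increasing if $r\le p/\bar p$. This has two consequences.

(i) \emph{If $r\le\max(p/\bar p,q/\bar q)$, then $\Delta(p,q,r)>0$.} Indeed, by symmetry we may assume $r\le q/\bar q$, and then the measure in Eq.~\eqref{eq:Delta} is positive.

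(ii) \emph{If $r\le\min(p/\bar p,q/\bar q)$, $p<p'$ and $q<q'$, then $\Delta(p',q',r)<\Delta(p,q,r)$.} For both sets of parameters $I$ is increasing, and the measure in Eq.~\eqref{eq:Delta} is positive and gives mass $1/\sigma_1(x)$ to $(x,1)$. Raising $p$ and $q$ raises $\sigma_1$ and $\sigma_2$ pointwise. This strictly lowers both $I$ and these tail masses, hence the integral.

Since $\Delta(p,q,r)=\Delta(\bar p,\bar q,r)\le0$, (i) shows that $r$ exceeds the four numbers $p/\bar p$, $\bar p/p$, $q/\bar q$ and $\bar q/q$. In particular $r>1$, and $1/r$ is smaller than all four. By symmetry, the last equality in Eq.~\eqref{eq:crit} reads $\Delta(p,\bar q,1/r)=\Delta(q,\bar p,1/r)$. If $p\ne q$, one of these two pairs of weights exceeds the other in both entries, which contradicts (ii). Therefore $p=q$.

{\bf The common weight is $1/2$ -}
Eq.~\eqref{eq:crit} is invariant under $(p,q)\mapsto(\bar p,\bar q)$, so we may assume $p=q\le\frac12$. Put
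\[
\alpha:=c(1-2q)\ge0\,,\qquad k:=\frac r{1+r}>\frac12\,,\qquad m:=4c\sqrt{q\bar qk\bar k}<c\,.
\]
In $M$ we substitute $x=\xi\,\iota(y)$ with $\xi=\ee^{-2s}$. We find
\[
\Phi=\xi^p\,(k+\bar k\xi+\bar k\bar\xi/y)^{-q}\,(\bar k+k\xi+k\bar\xi y)^{-\bar q}\,,\qquad
\sigma_1(\iota(y))=p+q\bar k\,(1/y-1)+\bar qk\,(y-1)\,.
\]
In both expressions, changing $(q,r)$ into $(\bar q,1/r)$ amounts to changing $y$ into $1/y$. Adding the two contributions thus extends the $y$ integral to $(0,\infty)$. For $M$ it is then an Euler integral as in Eq.~\eqref{eq:two}. For $M_*$, after writing $1/\sigma_1=2c\int_0^\infty\ee^{-2cs\sigma_1}\dd s$, it is the standard integral for the Bessel function $K_0$. The outcome is
\begin{align}
M(p,q,r)+M(p,\bar q,1/r)&=2c\int_0^\infty\ee^{\alpha(s+\tau(s))}\,\mathcal K(h(s))\,\dd s\,,\label{eq:half}\\
M_*(p,q,r)+M_*(p,\bar q,1/r)&=2c\int_0^\infty\ee^{2k\alpha s}\,2K_0(ms)\,\dd s\,,\label{eq:halfstar}
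\end{align}
where $\tanh\tau(s):=(2k-1)\tanh s$, $\ \sinh h(s):=2\sqrt{k\bar k}\,\sinh s$, and
\[
\mathcal K(h):=\mathrm B(cq,c\bar q)\,(\cosh h)^{-c}\,\F\big(cq,c\bar q;c;\cosh^{-2}h\big)\,.
\]
Here we used $k+\bar k\xi=\ee^{-s+\tau}\cosh h$ and $\bar k+k\xi=\ee^{-s-\tau}\cosh h$. Changing $(p,q)$ into $(\bar p,\bar q)$ only changes the sign of $\alpha$ in Eqs.~\eqref{eq:half} and \eqref{eq:halfstar}. So Eq.~\eqref{eq:crit} gives, for both signs,
\begin{equation}\label{eq:pm}
\int_0^\infty\ee^{\pm\alpha(s+\tau(s))}\,\mathcal K(h(s))\,\dd s=\int_0^\infty\ee^{\pm2k\alpha s}\,2K_0(ms)\,\dd s<\infty\,.
\end{equation}

In the next paragraph we prove that the two kernels cross at most once: there is $s_*\ge0$ such that
\begin{equation}\label{eq:cross}
(s-s_*)\,\big[\mathcal K(h(s))-2K_0(ms)\big]\le0\quad\text{for all }s>0\,.
\end{equation}
Suppose that $\alpha>0$. Since $\tanh$ is strictly concave and $0<2k-1<1$, we have $s+\tau(s)<2ks$. Using in turn Eq.~\eqref{eq:pm}, this inequality and Eq.~\eqref{eq:cross}, we get
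\begin{align*}
\int_0^\infty\sinh\big(2k\alpha(s-s_*)\big)\,2K_0(ms)\,\dd s
&=\int_0^\infty\sinh\big(\alpha(s+\tau(s)-2ks_*)\big)\,\mathcal K(h(s))\,\dd s\\
&<\int_0^\infty\sinh\big(2k\alpha(s-s_*)\big)\,\mathcal K(h(s))\,\dd s\\
&\le\int_0^\infty\sinh\big(2k\alpha(s-s_*)\big)\,2K_0(ms)\,\dd s\,.
\end{align*}
This is impossible. Hence $\alpha=0$, that is, $p=q=\frac12$.

{\bf Comparing the two kernels -}
We prove Eq.~\eqref{eq:cross} by a Sturm comparison. The hypergeometric equation reads
\[
\mathcal K''+2\coth(2h)\,\mathcal K'=\Big[c(c-2)-\frac{\alpha^2}{\cosh^2h}\Big]\mathcal K\,.
\]
Equivalently, $\mathcal K''+\mathcal K'/h=V\mathcal K$ with
\[
V(h)=c(c-2)-\frac{\alpha^2}{\cosh^2h}+\Big[2-\frac{\sinh2h-2h}{h(\cosh2h-1)}\Big]\Big[-\frac{\dd\log\mathcal K}{\dd\log\sinh h}\Big].
\]
The first bracket strictly increases from $4/3$ to $2$. Indeed, its fraction is a quotient of two positive power series whose coefficients of order $2j+1$ have the decreasing ratio $2/(2j+1)$. The second bracket is positive, since $\mathcal K$ decreases. To see that it is nondecreasing, put $W=\sinh^2h$. Pfaff's transformation and Eq.~\eqref{eq:pos} give
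\[
\frac{\mathcal K}{\mathrm B(cq,c\bar q)}=\frac{\F(cq,cq;c;-1/W)}{W^{cq}(1+W)^{\alpha/2}}
=\frac{\exp\big[-c\int\log(1+t/W)\,\dd\rho(t)\big]}{W^{cq}(1+W)^{\alpha/2}}\,,
\]
and the logarithm of this expression is concave in $\log W$. Thus $V$ is strictly increasing.

Fix $m_1>0$ and put $K(h):=2K_0(m_1h)$. The Wronskian $\mathcal W:=h(\mathcal K'K-\mathcal KK')$ vanishes at infinity and satisfies $\mathcal W'=h\,\mathcal KK\,(V-m_1^2)$. If $\mathcal W(h_0)<0$, then $\mathcal W(h)<0$ for all $h>h_0$. This follows by integrating from $h_0$ when $V(h)<m_1^2$, and from infinity otherwise. Moreover $\mathcal K/K\to1$ as $h\to0$, because both functions are equivalent to $2\log(1/h)$. Since $(\mathcal K/K)'$ has the sign of $\mathcal W$, once $\mathcal K/K$ is below $1$ it stays below $1$.

Now suppose that $\mathcal K(h(s_1))<2K_0(ms_1)$, and choose $m_1=ms_1/h(s_1)$. The function $h(s)$ is convex, because $h'^2=1-(2k-1)^2/\cosh^2h$, and $h(0)=0$. So $m_1h(s)\ge ms$ for $s>s_1$, and for such $s$
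\[
\mathcal K(h(s))<2K_0(m_1h(s))\le2K_0(ms)\,.
\]
Such an $s_1$ exists, since $\mathcal K(h(s))=O(\ee^{-cs})$ and $m<c$. Taking for $s_*$ the infimum of these $s_1$ proves Eq.~\eqref{eq:cross}. This completes the proof of Eq.~\eqref{eq:disc}, and with it of Eqs.~\eqref{eq:main} and \eqref{eq:quarter}.

\section{Conclusion}

Among all pairs of distributions with a finite logarithmic moment, the solvable pair of Ref.~\cite{M22} maximizes the Kolmogorov distance to the free convolution, for every $c>0$. Its hypergeometric solution therefore gives the optimal error bound for replacing $\oplus_c$ by $\boxplus$. We have not classified all the pairs that reach this bound.

The sharp statement is specific to two summands. For $n$ summands, Eq.~\eqref{eq:main} and the contraction of $d_K$ under free convolution \cite[Prop.~4.13]{BV} give the bound $(n-1)D(c)$. This cannot be replaced by $D(c)$ in general. For three copies of $\frac23\delta_0+\frac13\delta_1$, the classical convolution has an atom of mass $8/27>1/4$ at the left end of its support, and the free convolution has none, so the distance exceeds $D(c)$ for small $c$. The extremal distributions for $n\ge3$ remain to be found.

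\end{document}
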